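# On the Saturation of Two-Layer ReLU Networks at Every Stationary Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained with weight decay are nearly minimax optimal for regression in $d$ variables when the target has smoothness below $(d+3)/2$. For smoother targets the known rate stays at $n^{-(d+3)/(2d+3)}$, and it has been unclear whether better tuning can improve it. We prove that it cannot. For inputs on the sphere, this rate is a lower bound at each fixed smooth nonlinear target that the networks can represent, simultaneously for all values of the weight decay. It bounds the generalization error of over-parameterized global minimizers, and the sum of the generalization and in-sample errors of every stationary point of every width. For networks with biases on a ball, global minimizers obey the same bound up to logarithms at an explicit $C^\infty$ target.

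## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(x,y)$ whose input lies on a $d$-dimensional surface in $\mathbb R^{d+1}$. We wish to estimate $f^*(x)=\mathbb E[y\mid x]$ with small generalization error $\|\hat f-f^*\|^2=\mathbb E_x(\hat f(x)-f^*(x))^2$. A standard method fits a two-layer ReLU network
$$f_\theta(x)=\sum_{j=1}^m a_j\sigma_{w_j}(x),\qquad \sigma_w(x)=\max(w\cdot x,0),$$
by minimizing the square loss with weight decay,
$$J_\lambda(\theta)=\frac1{2n}\sum_{i=1}^n\big(y_i-f_\theta(x_i)\big)^2+\frac\lambda2\sum_{j=1}^m\big(a_j^2+|w_j|^2\big).\tag{1}$$

Upper bounds for this estimator are well developed. If $f^*$ has Hölder smoothness $\alpha<(d+3)/2$, a suitable $\lambda$ gives the minimax rate $n^{-2\alpha/(2\alpha+d)}$ up to a logarithm (Yang & Zhou, 2024). If $\alpha>(d+3)/2$, the analysis uses only that $f^*$ is an infinitely wide network of finite norm. It then gives $n^{-(d+3)/(2d+3)}$ (Parhi & Nowak, 2023; Yang & Zhou, 2024), which is slower than the minimax rate.

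Minimax theory cannot tell us whether this gap is real. The penalty might exploit more smoothness than it encodes, as kernel ridge regression (KRR) does: KRR benefits from up to twice the smoothness of its Hilbert space. A narrow network, or a non-global stationary point found by gradient descent, might also outperform the global minimizer. In this paper we prove lower bounds that address these possibilities.

### 1.1 Related work

Weight decay in (1) amounts to an $\ell_1$ penalty on the neurons (Neyshabur et al., 2015). The resulting function space was studied by Bach (2017), and its metric entropy was determined by Siegel & Xu (2024). The minimax lower bounds for this space concern its worst elements and say nothing about a given smooth target.

The closest work is that of Petrini et al. (2022). Using asymptotic heuristics and experiments, they argued that on the sphere the minimum-norm network learns smooth functions more slowly than the neural tangent kernel (NTK) does. Their data are noiseless, so their exponents differ from ours. We prove such a separation for noisy data.

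In one variable, (1) is closely related to locally adaptive regression splines (Mammen & van de Geer, 1997) and to trend filtering, which converges faster at targets with few knots (Guntuboyina et al., 2020). Groeneboom et al. (2001) described univariate convex regression through the contact points of a twice integrated noise process. Our proof uses a multivariate form of this picture.

In approximation theory, Bourgain et al. (1989) used spherical harmonics to bound from below the number of segments needed to approximate a ball by a zonotope. Mao & Xu (2025) proved a saturation theorem for approximation by fixed, quasi-uniform neurons. Our argument that neurons must be spread out rests on the same spectral fact. Lemma D.1 is a variant of the sampling inequalities of Narcowich et al. (2005).

**Notation.** Throughout, $d\ge2$ is fixed, and
$$s=\frac{d+3}2,\qquad r=n^{-\frac{d+3}{4d+6}},\qquad L=\log n.$$
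The rate in question is $r^2$. We write $\tau$ for the uniform probability on $\mathbb S^d\subset\mathbb R^{d+1}$, $H^\alpha$ for the Sobolev space on $\mathbb S^d$, and $\bar x=x/|x|$. Functions on the sphere are extended to be positively homogeneous of degree one.

We put $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$, and identify a function with its values at the inputs. The noise is $\varepsilon_i=y_i-f^*(x_i)$. Constants $c,C>0$ may depend on $d$ and the law of $(x,y)$, but not on $n$, $m$ or $\lambda$. "With high probability" means with probability tending to one.

## 2 Brief review of weight decay

### 2.1 Regression over the variation space

We consider two designs.

**(S)** The input has a density on $\mathbb S^d$ that is bounded above and away from zero.

**(B)** The input is $x=(x',1)$, where $x'$ has a density on the unit ball of $\mathbb R^d$ that is bounded above and away from zero. The last coordinate of $w_j$ is then a bias.

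For a finite signed measure $\mu$ on $\mathbb S^d$, let $f_\mu=\int\sigma_w\,d\mu(w)$. These functions form the variation space $\mathcal V$, with norm
$$\|f\|_{\mathcal V}=\min\{|\mu|(\mathbb S^d): f=f_\mu\text{ on the input space}\}.$$
We always have $\|f_\theta\|_{\mathcal V}\le\frac12\sum_j(a_j^2+|w_j|^2)$. By a *global minimizer* $\hat f$ we mean a network minimizing (1) for some $\lambda>0$ and some $m>n$. By Carathéodory's theorem, it also minimizes
$$\tfrac12\|y-f\|_n^2+\lambda\|f\|_{\mathcal V}\quad\text{over }f\in\mathcal V.\tag2$$

**Proposition 2.1 (Upper bound).** *Assume (S) or (B), uniformly sub-Gaussian noise, and $f^*\in\mathcal V$. For $\lambda=r^2\log n$, with high probability every global minimizer satisfies*
$$\|\hat f-f^*\|^2+\|\hat f-f^*\|_n^2\le Cr^2\log n.$$

This is the rate of Parhi & Nowak (2023) and Yang & Zhou (2024). Their assumptions differ slightly from ours, so Appendix B.5 gives a short proof.

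### 2.2 Stationary points

Training need not reach a global minimizer. For $z\in\mathbb R^n$ define
$$q_z(w)=\langle z,\sigma_w\rangle_n,\qquad w\in\mathbb S^d.$$
Call neuron $j$ *active* if $a_j\ne0$ and $w_j\ne0$, and let $z=y-f_\theta$. The derivatives of $J_\lambda$ along the rescalings of $a_j$ and of $w_j$ vanish exactly when
$$a_j|w_j|\,q_z(\bar w_j)=\lambda a_j^2=\lambda|w_j|^2.$$
For an active neuron this gives $q_z(\bar w_j)=\lambda\operatorname{sign}a_j$.

**Definition 2.2.** A network is *$\eta$-stationary* if, for some $\lambda\ge0$, every active neuron satisfies
$$|q_{y-f_\theta}(\bar w_j)-\lambda\operatorname{sign}a_j|\le\eta.$$

All local minimizers and Clarke critical points of (1) are $0$-stationary. So is the output of any method that selects unit-norm neurons from the data and then fits the outer weights by least squares or the lasso.

## 3 Main results

We use one assumption on the noise and one on the target.

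**Assumption 1 (Noise).** There are constants $K_0,\bar\sigma>0$ such that $\mathbb E[e^{\varepsilon^2/K_0^2}\mid x]\le2$ and $\mathbb E[\varepsilon^2\mid x]\ge\bar\sigma^2$ almost surely.

**Assumption 2 (Target).** We have $f^*=f_{\mu^*}$, where the even part of $\mu^*$ has a nonzero absolutely continuous component.

Under (S), every network is the sum of an even function and a linear one, and $f^*$ determines the even part of $\mu^*$. Assumption 2 holds whenever $f^*$ is a nonzero even function in $H^s$ plus a linear function (Appendix A.1). It therefore covers every smooth nonlinear target that the networks can represent, including nonzero constants.

**Theorem 3.1 (Saturation at stationary points).** *Assume (S) and Assumptions 1 and 2. There is $c>0$ such that, with high probability, every $cr^2$-stationary network of any width satisfies*
$$\|f_\theta-f^*\|^2+\|f_\theta-f^*\|_n^2\ \ge\ c\,n^{-\frac{d+3}{2d+3}}.$$

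The in-sample term cannot be dropped in this generality. Every interpolating network is stationary for $\lambda=0$, and interpolants with narrow spikes can be arbitrarily close to $f^*$ in $L^2$. The next theorem drops it in two cases.

**Theorem 3.2 (Saturation of the generalization error).** *Under the same assumptions, there is $c>0$ such that, with high probability,*
$$\|f_\theta-f^*\|^2\ \ge\ c\,n^{-\frac{d+3}{2d+3}}$$
*holds simultaneously for*

*(i) all $cr^2$-stationary networks with $\|f_\theta\|_{\mathcal V}\le n^{1/(4d+8)}$;*

*(ii) all global minimizers, for all $\lambda>0$.*

**Theorem 3.3 (Networks with biases).** *Assume (B) and Assumption 1. There are a $C^\infty$ target $f^*\in\mathcal V$ and a constant $A$, both depending only on $d$, such that with high probability all global minimizers, for all $\lambda>0$, satisfy*
$$\|\hat f-f^*\|^2\ge n^{-\frac{d+3}{2d+3}}(\log n)^{-A}.$$

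**Remark 3.4.** Each bound holds on a single event for all $\lambda$. It therefore applies to cross-validation, and even to an oracle that knows $f^*$. By Proposition 2.1, the exponent is exact. In particular, global minimizers are not minimax optimal for any smoothness $\alpha>(d+3)/2$.

Under (S), a target in $\mathcal V$ admits a faster rate only if its even measure is singular. Some restriction of this kind is necessary, since a single neuron poses a parametric problem.

**Remark 3.5 (Comparison with the NTK).** Let the inputs be uniform on the sphere, and let $f^*\ne0$ be even and in $H^\alpha$ with $\alpha>s$. The NTK has eigenvalues of order $k^{-(d+1)}$ on harmonics of even degree $k$ (Bietti & Mairal, 2019). KRR with this kernel therefore attains $n^{-2\tilde\alpha/(2\tilde\alpha+d)}$, where $\tilde\alpha=\min(\alpha,d+1)$ (Caponnetto & De Vito, 2007). For $\alpha\ge d+1$ this exponent is exact (Li et al., 2023).

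Since $\tilde\alpha>s$, KRR beats the best-tuned global minimizer by a power of $n$ at every such target. For $C^\infty$ targets the two exponents are $\frac{2d+2}{3d+2}$ and $\frac{d+3}{2d+3}$.

### 3.1 Sketch of the proof

The estimator has no closed form, so we work with the stationarity condition. The relevant scale in the space of neurons is $h\asymp n^{-1/(2d+3)}$. Full proofs are in Appendix B.

**The bias side.** The map $\mu\mapsto f_\mu$ smooths even measures by exactly $s$ derivatives. An error much smaller than $r\asymp h^s$ therefore forces the network's measure to agree with $\mu^*$ at a scale finer than $h$. Where $\mu^*$ has positive density, most cells of size $h$ must then be densely filled with positive neurons, up to reflection through the origin.

**The variance side.** At all these neurons, $q_{y-f_\theta}$ takes the same value $\lambda$. But
$$q_{y-f_\theta}=q_\varepsilon-q_{f_\theta-f^*}.$$
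On a typical cell, $q_\varepsilon$ is at distance of order $h^{3/2}/\sqrt n\asymp r^2$ from the polynomials of a fixed degree. The second term changes this distance by at most $Cr\|f_\theta-f^*\|_n$ on average. If that is small, the function is too rough to equal $\lambda$ on a dense subset of the cell. The value of $\lambda$ is irrelevant because constants are polynomials. This is why tuning does not help.

**Small weight decay.** For networks of moderate norm, the in-sample and generalization errors are comparable. A global minimizer of large norm fits so much noise that its generalization error exceeds $r^2$.

## 4 Conclusion

We have shown that two-layer ReLU networks with weight decay saturate at smoothness $(d+3)/2$. On the sphere, the obstruction is present at every smooth nonlinear target and follows from first-order stationarity alone.

For networks with biases on a ball, our result covers only global minimizers at a specific target, because the representing measure is no longer unique. The results do not cover training that is stopped far from stationarity, or deeper networks.

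## A Basic facts about ReLU networks

We write $\Delta$ for the network under discussion minus $f^*$. Let $\Omega$ be the set of input directions, which is $\mathbb S^d$ under (S) and a spherical cap under (B). In both cases $1\le|x|\le\sqrt2$, and $\bar x$ has a density on $\Omega$ bounded above and away from zero. Hence $\|f\|\asymp\|f\|_{L^2(\Omega,\tau)}$.

### A.1 The ReLU transform

Let $Tu=\int\sigma_w\,u(w)\,d\tau(w)$. This operator multiplies spherical harmonics of degree $k$ by a number $t_k$. We have $t_k=0$ for odd $k\ge3$, and $|t_k|\asymp(1+k)^{-s}$ otherwise (Bach, 2017, Appendix D).

Thus $T:L^2(\tau)\to H^s$ is bounded, and every even $\psi\in H^s$ equals $Tu$ for an even $u$ with $\|u\|_{L^2(\tau)}\le C\|\psi\|_{H^s}$. Write $\nu(\psi)=\int\psi\,d\nu$. Since $\nu(Tu)=\int f_\nu u\,d\tau$, we obtain
$$\|f_\nu\|\le C\sup\{|\nu(\psi)|:\|\psi\|_{H^s}\le1\}.\tag3$$
For even $\psi$ we also obtain
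$$\|\psi\|_{\mathcal V}\le C\|\psi\|_{H^s},\qquad\text{and under (S),}\quad|\nu(\psi)|\le C\|f_\nu\|\,\|\psi\|_{H^s}.\tag4$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $p\in\mathbb S^d$ and $g\le1/2$, define the even *bump of radius $g$*
$$\phi_{p,g}(w)=\chi(|w-p|^2/g^2)+\chi(|w+p|^2/g^2).$$

**Lemma A.1.** *Let $\phi_j$ be bumps of radius $g$ with disjoint supports. Then*
$$\Big\|\sum_j\alpha_j\phi_j\Big\|_{\mathcal V}\le Cg^{-3/2}|\alpha|.$$
*Under (S), every measure $\nu$ satisfies $\sum_j\nu(\phi_j)^2\le Cg^{-3}\|f_\nu\|^2$.*

*Proof.* For even integers $k\ge0$, disjointness gives $\|\sum\alpha_j\phi_j\|_{H^k}\le Cg^{d/2-k}|\alpha|$. Interpolation extends this to $k=s$, where $d/2-s=-3/2$. Apply (4), and for the second claim take $\alpha_j=\nu(\phi_j)$. ∎

### A.2 Global minimizers

A minimizer $\hat f$ of (2), with residual $z=y-\hat f$, has the following properties.

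- **(G1)** We have $|q_z|\le\lambda$ on $\mathbb S^d$, and $\langle z,\hat f\rangle_n=\lambda\|\hat f\|_{\mathcal V}$.
- **(G2)** If $\|u\|_{\mathcal V}\le\|\hat f\|_{\mathcal V}-\|f^*\|_{\mathcal V}$, then $2\langle\varepsilon,\Delta\rangle_n\ge2\langle\varepsilon,u\rangle_n-\|u\|_n^2$.
- **(G3)** If $f$ interpolates the data, then $\|\hat f\|_{\mathcal V}\le\|f\|_{\mathcal V}$.

For (G1), perturb $\hat f$ by multiples of $\sigma_w$ and of $\hat f$. For (G2), note that $f^*+u$ has no larger norm than $\hat f$, so it has no smaller training error. Property (G3) is immediate.

### A.3 Cells

We identify $v\in[-1,1]^d$ with $w(v)=(1,v)/|(1,v)|\in\mathbb S^d$, and call the image $F$. Let $h$ be the largest power of two not exceeding $n^{-1/(2d+3)}$. Then
$$h^s\asymp(nh^d)^{-1/2}\asymp r,\qquad h^{3/2}n^{-1/2}\asymp r^2.$$
Divide $[-1,1]^d$ into closed cubes of side $h$, called *cells*. Given a negative power of two $\kappa$, divide each cell into closed *subcells* of side $\kappa h$.

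On a cell $Q$, let $I_Q$ be Lagrange interpolation in $v$ at equispaced tensor nodes, of degree $d+3$ in each variable. Put $R_Q\psi=\psi-I_Q\psi$. For a function on $Q$, let $\|\cdot\|_\infty$ be its supremum norm and $\operatorname{osc}_\kappa$ its largest oscillation on a subcell.

Fix a measurable $\Gamma\subset F$ with $\tau(\Gamma)>0$. Under (B) we require $\Gamma\subset\{|w_{d+1}|\le1/4\}$. Let $\mathcal Q$ be the family of cells meeting $\Gamma$, so that $|\mathcal Q|\asymp h^{-d}$. Define three seminorms on $\mathbb R^n$:
$$N_1(z)=h^d\sum_{Q\in\mathcal Q}\|R_Qq_z\|_\infty,\qquad N_2(z)=\Big(h^d\sum_{Q\in\mathcal Q}\|R_Qq_z\|_\infty^2\Big)^{1/2},$$
$$O_\kappa(z)=h^d\sum_{Q\in\mathcal Q}\operatorname{osc}_\kappa(R_Qq_z).$$

## B Proof of the main theorems

### B.1 The residual process has no dense level set

**Proposition B.1.** *Assume (S) or (B), and Assumption 1. There are $\kappa,\zeta>0$, depending on $\Gamma$, such that the following holds with high probability. For every $z$ with $\|z-\varepsilon\|_n\le\zeta r$ and every $\lambda\in\mathbb R$, at least $\zeta h^{-d}$ subcells $Q'$ of cells in $\mathcal Q$ satisfy*
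$$|q_z-\lambda|>\zeta r^2\quad\text{everywhere on }Q'\cup(-Q').\tag5$$

*Proof.* Work on the event where Lemmas C.3 and C.4 hold and $\|\varepsilon\|_n\le C$. Constants in this proof do not depend on $\kappa$ or on $\zeta\le1$. Suppose the claim fails for some $z$ and $\lambda$.

The function
$$\ell(w)=q_z(w)-q_z(-w)=w\cdot\frac1n\sum_iz_ix_i$$
is linear with bounded coefficients. Hence $\|R_Q\ell\|_\infty\le Ch^{d+4}=o(r^2)$.

Call $Q\in\mathcal Q$ *good* if none of its subcells satisfies (5) and $\max_Q|\ell|\le2\min_Q|\ell|$. The second condition can fail only within distance $Ch$ of a great sphere. So at most $(\zeta+Ch)h^{-d}$ cells are not good.

Every subcell of a good cell contains a point where $|q_z-\lambda|\le\zeta r^2$ or $|q_z-\ell-\lambda|\le\zeta r^2$. For small $\kappa$, Lemma D.1 therefore gives
$$h^d\sum_{Q\text{ good}}\|R_Qq_z\|_\infty\le C\big(O_\kappa(z)+\zeta r^2\big)+o(r^2).$$
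By Lemma C.3, replacing $z$ with $\varepsilon$ changes each side by at most $C\zeta r^2$. By Cauchy–Schwarz, the other cells contribute at most $(\zeta+Ch)^{1/2}N_2(\varepsilon)$ to $N_1(\varepsilon)$. Lemma C.4 now yields
$$cr^2\le N_1(\varepsilon)\le C\big(\sqrt\kappa+\sqrt\zeta+o(1)\big)r^2.$$
This is false when $\kappa$ and $\zeta$ are small constants and $n$ is large. ∎

### B.2 Proof of Theorem 3.1

Let $\mu^e$ be the even part of $\mu^*$, and let $\rho$ be the density of its absolutely continuous component. We may permute coordinates, and we may change the signs of $y$ and of all $a_j$. So we may assume that $\rho>0$ on a subset of $F$ of positive measure.

Let $B(w,t)$ denote the cap $\{w':|w'-w|\le t\}$. The Lebesgue differentiation theorem gives, for almost every $w$,
$$|\mu^e-\rho(w)\tau|\big(B(w,t)\big)=o(t^d)\quad\text{as }t\to0.$$
By Egorov's theorem there is $\Gamma\subset F$ of positive measure on which this holds uniformly and $\rho\ge c$. Take $\kappa$ and $\zeta$ from Proposition B.1 for this $\Gamma$.

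To each subcell $Q'$ attach a bump $\phi_{Q'}$ centered at its center, with a common radius $g\asymp\kappa h$. Choose $g$ small enough that the bump is supported in the interior of $Q'\cup(-Q')$. These bumps have disjoint supports. If $Q'$ belongs to a cell in $\mathcal Q$, it lies within distance $Ch$ of a point of $\Gamma$. Hence, for large $n$,
$$\mu^*(\phi_{Q'})=\mu^e(\phi_{Q'})\ge cg^d-o(h^d)\ge c'h^d.\tag6$$

Let $f_\theta$ be $\zeta r^2$-stationary at level $\lambda$. If $\|\Delta\|_n>\zeta r$, there is nothing to prove. Otherwise apply Proposition B.1 to $z=y-f_\theta=\varepsilon-\Delta$.

If $Q'$ satisfies (5), no active neuron with $a_j>0$ has its direction in $Q'\cup(-Q')$. The measure $\mu_\theta=\sum_ja_j|w_j|\delta_{\bar w_j}$, which represents $f_\theta$, thus satisfies $\mu_\theta(\phi_{Q'})\le0$. There are at least $\zeta h^{-d}$ such subcells. By (6) and Lemma A.1,
$$\zeta h^{-d}(c'h^d)^2\le\sum_{Q'}\big[(\mu_\theta-\mu^*)(\phi_{Q'})\big]^2\le Cg^{-3}\|\Delta\|^2.$$
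Therefore $\|\Delta\|^2\ge ch^{d+3}\ge cr^2$. ∎

### B.3 Proof of Theorem 3.2

We first treat global minimizers of large norm.

**Lemma B.2.** *Assume (S) or (B), Assumption 1, and $f^*\in\mathcal V$. There is $A_1=A_1(d)$ such that, with high probability, every global minimizer with $\|\hat f\|_{\mathcal V}\ge L^{A_1}$ has $\|\Delta\|>r$.*

*Proof.* Write $M=\|\hat f\|_{\mathcal V}$. None of the events below depends on $\lambda$.

*Step 1: an upper bound on $M$.* Let $\delta_i$ be the largest power of two not exceeding $\frac12\min(1,\min_{j\ne i}|\bar x_i\pm\bar x_j|)$. Then $\mathbb P(\delta_i\le\delta)\le Cn\delta^d$. In particular, with high probability all $\delta_i\ge n^{-2/d}/L$.

The function $u=\sum_i\varepsilon_i|x_i|^{-1}\phi_{\bar x_i,\delta_i}$ interpolates the noise. Grouping its terms by radius, Lemma A.1 gives
$$\|u\|_{\mathcal V}\le C\sum_\delta\delta^{-3/2}\Big(\sum_{i:\delta_i=\delta}\varepsilon_i^2\Big)^{1/2}.$$
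The term with radius $\delta$ has expectation at most $C\delta^{-3/2}\min(n,n^2\delta^d)^{1/2}$. For $\delta\ge n^{-2/d}/L$ this is at most $CL^{1/2}n^{\max(s,3)/d}$, and there are $O(L)$ such radii. By Markov's inequality and (G3), with high probability
$$M\le L^3n^{\max(s,3)/d}\le L^3n^{3/2}.\tag7$$

*Step 2: a lower bound on the fitted noise.* For each power of two $g\in[(L^2/n)^{1/d},h]$, fix $\asymp g^{-d}$ bumps $\phi_j$ of radius $g$, with centers in $\Omega$ and disjoint supports. By Chernoff's bound, with high probability $\|\phi_j\|_n^2\ge cg^d$ for all $g$ and $j$.

Put $Z_j=\sqrt n\,\langle\varepsilon,\phi_j\rangle_n/\|\phi_j\|_n$. Given the inputs, these variables are independent for each $g$, with variances at least $\bar\sigma^2$ and bounded fourth moments. Chebyshev's inequality shows that $\sum_jZ_j^2\asymp g^{-d}$ except with probability $O(g^d)$. These probabilities sum to $o(1)$.

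The function $u_g=\sum_jZ_j\phi_j/(\sqrt n\|\phi_j\|_n)$ then satisfies
$$2\langle\varepsilon,u_g\rangle_n-\|u_g\|_n^2=\frac1n\sum_jZ_j^2\asymp r^2(h/g)^d,$$
and, by Lemma A.1,
$$\|u_g\|_{\mathcal V}\le Cg^{-d-3/2}n^{-1/2}\le C_1(h/g)^{d+3/2}.$$
Choose the smallest allowed $g$ with $C_1(h/g)^{d+3/2}\le M/2$. Then (G2) gives
$$\langle\varepsilon,\Delta\rangle_n\ge c\min\big(r^2M^{\frac{2d}{2d+3}},\,L^{-2}\big).\tag8$$

*Step 3: comparison.* Suppose $\|\Delta\|\le r$. Since $\|\Delta\|_{\mathcal V}\le2M\le n^{8/5}$, inequality (12) below gives
$$\langle\varepsilon,\Delta\rangle_n\le CL^3r^2M^{\frac d{d+3}}.$$
We have $\frac d{d+3}<\frac{2d}{2d+3}$. So for large $A_1$, this is of smaller order than the first term in (8). By (7) it is also polynomially small in $n$, because
$$\max\Big(\frac12,\frac3{d+3}\Big)<\frac{d+3}{2d+3}\qquad(d\ge2).$$
This contradicts (8). ∎

Now suppose $\|f_\theta\|_{\mathcal V}\le n^{1/(4d+8)}$. Lemma C.2 gives $\|\Delta\|_n^2\le2\|\Delta\|^2+4r^2/L$, so part (i) follows from Theorem 3.1. A global minimizer is $0$-stationary, so it falls under either part (i) or Lemma B.2. This proves part (ii). ∎

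### B.4 Proof of Theorem 3.3

Choose a smooth $\rho\ge0$ on $\mathbb S^d$ that equals $1$ where $|w_{d+1}|\le1/3$ and vanishes where $|w_{d+1}|\ge1/2$. The target is $f^*=T\rho$. It is $C^\infty$ by Appendix A.1, and it is nonzero on the input space.

*A certificate for the norm.* Away from the two poles, write $w=(e,-b)/\sqrt{1+b^2}$ with $e\in\mathbb S^{d-1}$. On the support of $\rho$ we have $|b|<2/3$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, even, supported in $(-1,1)$, and equal to $1$ on $[-2/3,2/3]$. Put $G(b)=\sqrt{1+b^2}\,\chi_0(b)$.

A smooth even function supported in $(-1,1)$ is the Radon transform of a smooth radial function supported in the unit ball (Helgason, 1999, Chapter I). Let $\xi$ be this radial function for $G''$. Then
$$\int\sigma_w(x',1)\,\xi(x')\,dx'=\frac1{\sqrt{1+b^2}}\int_b^\infty(t-b)G''(t)\,dt=\chi_0(b),$$
and the left side vanishes at the poles. Hence $\int f\xi\le\|f\|_{\mathcal V}$ for all $f\in\mathcal V$, while $\int f^*\xi=\int\rho\,d\tau$. It follows that
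$$\int\rho\,d\tau-\|\hat f\|_{\mathcal V}\le C\|\Delta\|.$$

Let $z=y-\hat f$. By (G1), $\int q_z\rho\,d\tau=\langle z,f^*\rangle_n=\lambda\|\hat f\|_{\mathcal V}-\langle z,\Delta\rangle_n$. Therefore
$$\int(\lambda-q_z)\rho\,d\tau\le C\lambda\|\Delta\|+\langle\varepsilon,\Delta\rangle_n.\tag9$$

*The contradiction.* Suppose $\|\Delta\|\le rL^{-A_2}$, with $A_2=A_2(d)$ large. Then $\hat f\ne0$. Lemma B.2 gives $\|\hat f\|_{\mathcal V}\le L^{A_1}$, and Lemma C.2 gives $\|\Delta\|_n=o(r)$.

Both $\|\hat f\|$ and $\|\hat f\|_n$ are at most $\sqrt2\|\hat f\|_{\mathcal V}$. Thus (G1) and (11) give
$$\lambda=\frac{\langle\varepsilon-\Delta,\hat f\rangle_n}{\|\hat f\|_{\mathcal V}}\le Lr.$$
Together with (12), this shows that the right side of (9) is $o(r^2)$ when $A_2$ is large enough.

Apply Proposition B.1 with $\Gamma=F\cap\{|w_{d+1}|\le1/4\}$. For large $n$ we have $\rho=1$ on all cells in $\mathcal Q$. Also $\lambda-q_z\ge0$ everywhere by (G1). The left side of (9) is therefore at least $c\,\zeta h^{-d}(\kappa h)^d\,\zeta r^2$, a fixed multiple of $r^2$. This contradiction proves the theorem with $A=2A_2$. ∎

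### B.5 Proof of Proposition 2.1

Compare $\hat f$ with $f^*$ in (2). Using (11) and $\|\hat f\|_{\mathcal V}\ge\|\Delta\|_{\mathcal V}-\|f^*\|_{\mathcal V}$, we get
$$\tfrac12\|\Delta\|_n^2+\tfrac\lambda2\|\Delta\|_{\mathcal V}\le\sqrt L\,r\|\Delta\|+2\lambda\|f^*\|_{\mathcal V}.$$
In particular, $r\|\Delta\|_{\mathcal V}\le C(\|\Delta\|+r)$. Lemma C.2 then gives $\|\Delta\|^2\le2\|\Delta\|_n^2+r^2$. Substituting this in the display proves the claim. ∎

## C Approximation lemmas

### C.1 Concentration results

Apply Bernstein's inequality to a $1/n$-net of directions and to dyadic widths. With probability at least $1-1/n$, this gives
$$\frac1n\#\{i:|w\cdot\bar x_i|\le g\}\le C(g+L/n)\quad\text{for all }w\in\mathbb S^d,\ g>0.\tag{10}$$
The next two lemmas do not use the lower bound on the noise variance.

**Lemma C.1.** *For each $g\in[1/n,1/2]$ there are random variables $U_g,V_g\ge0$ such that $|\langle\varepsilon,f\rangle_n|\le U_g\|f\|+V_g\|f\|_{\mathcal V}$ for all $f\in\mathcal V$, and*
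$$\mathbb EU_g\le C(ng^d)^{-1/2},\qquad\mathbb EV_g\le Cg\,(g+L/n)^{1/2}(L/n)^{1/2}.$$

*Proof.* We first construct a local averaging operator. For $x\in\Omega$, the set $\Omega\cap B(x,g)$ contains $d+1$ caps of radius $cg$ whose centers $p_j$ form a regular simplex of size $\asymp g$. Then $x=\sum_j\alpha_jp_j$ with $|\alpha_j|\le C$. The average of a linear function over such a cap is a fixed multiple, at least $1/2$, of its value at the center. Combining these averages gives an operator
$$S_gf(x)=\int K(x,p)f(p)\,d\tau(p)$$
that reproduces linear functions. Here $|K|\le Cg^{-d}$, and $K(x,\cdot)$ is supported in $\Omega\cap B(x,g)$.

Let $U_g=C\|n^{-1}\sum_i\varepsilon_i|x_i|K(\bar x_i,\cdot)\|_{L^2(\tau)}$. Then $|\langle\varepsilon,S_gf\rangle_n|\le U_g\|f\|$ and $\mathbb EU_g^2\le C/(ng^d)$.

Let $V_g=\sup_w|\langle\varepsilon,\sigma_w-S_g\sigma_w\rangle_n|$. Then $|\langle\varepsilon,f-S_gf\rangle_n|\le V_g\|f\|_{\mathcal V}$. The function $\sigma_w-S_g\sigma_w$ vanishes where $|w\cdot\bar x|>g$, is bounded by $Cg$, and is $C$-Lipschitz in $w$. The bound on $\mathbb EV_g$ follows from (10) and the sub-Gaussian maximal inequality on an $n^{-3}$-net of directions. ∎

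We record two consequences. Taking $g=h$ and using Markov's inequality, with high probability
$$|\langle\varepsilon,f\rangle_n|\le\sqrt L\,r\|f\|+\tfrac12Lr^2\|f\|_{\mathcal V}\quad\text{for all }f\in\mathcal V.\tag{11}$$

Also with high probability, $U_g\le L^3(ng^d)^{-1/2}$ and $V_g\le L^3g^{3/2}n^{-1/2}$ for all $O(L)$ dyadic values of $g$. Let $t\in[n^{-1/10},1]$ and $M\in[1,n^{8/5}]$, and take $g\asymp h(t/M)^{1/s}$, which exceeds $1/n$. This gives
$$|\langle\varepsilon,f\rangle_n|\le CL^3\,t^{\frac3{d+3}}M^{\frac d{d+3}}r^2\quad\text{whenever }\|f\|\le tr,\ \|f\|_{\mathcal V}\le M.\tag{12}$$

**Lemma C.2.** *With high probability over the inputs, all $f\in\mathcal V$ satisfy*
$$\big|\|f\|_n^2-\|f\|^2\big|\le L^{-1}n^{-\frac1{2d+4}}\big(\|f\|^2+r^2\|f\|_{\mathcal V}^2\big).$$

*Proof.* Let $\mathcal F=\{f:\|f\|\le r,\ \|f\|_{\mathcal V}\le1\}$. Its elements are $1$-Lipschitz, so they are bounded by $Cr^{2/(d+2)}$ on the input space. Symmetrization, contraction, and Lemma C.1 with Rademacher noise and $g=h$ give
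$$\mathbb E\sup_{f\in\mathcal F}\big|\|f\|_n^2-\|f\|^2\big|\le Cr^{2/(d+2)}\sqrt L\,r^2.$$
The factor $r^{2/(d+2)}$ is smaller than $n^{-1/(2d+4)}$ by a power of $n$. Apply Markov's inequality, and divide a general $f$ by $\max(\|f\|/r,\|f\|_{\mathcal V})$. ∎

### C.2 Local polynomial approximation of $q_z$

**Lemma C.3.** *On the event of Lemma C.2, each of $N_1(z)$, $N_2(z)$ and $O_\kappa(z)$ is at most $Cr\|z\|_n$ for all $z\in\mathbb R^n$. The constant does not depend on $\kappa$.*

*Proof.* We have $O_\kappa\le2N_1\le CN_2$, so it suffices to bound $N_2$.

Since $s>d/2$, the Bramble–Hilbert lemma gives
$$\|R_Q\psi\|_\infty\le Ch^{s-d/2}|\psi|_{H^s(Q)}.$$
Here $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm in the variable $v$; see Dupont & Scott (1980) for non-integer $s$. Its square is superadditive over cells, so
$$\sum_Q\|R_Q\psi\|_\infty^2\le Ch^3\|\psi\|_{H^s}^2.$$

Fix points $v_Q\in Q$ and numbers $\alpha_Q$ with $\sum\alpha_Q^2=1$. Let $\nu$ be the discrete measure defined by $\nu(\psi)=\sum_Q\alpha_QR_Q\psi(v_Q)$. By (3), $\|f_\nu\|\le Ch^{3/2}$. Moreover, $\|f_\nu\|_{\mathcal V}\le C\sum|\alpha_Q|\le Ch^{-d/2}$. Lemma C.2 gives
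$$\|f_\nu\|_n\le C(h^{3/2}+rh^{-d/2})\le Ch^{3/2}.$$
Hence $\nu(q_z)=\langle z,f_\nu\rangle_n\le Ch^{3/2}\|z\|_n$. Maximizing over $v_Q$ and $\alpha_Q$ gives $N_2(z)\le Ch^s\|z\|_n$. ∎

**Lemma C.4.** *Under Assumption 1, there are $c,C>0$ such that for each fixed $\kappa$, with high probability,*
$$N_1(\varepsilon)\ge cr^2,\qquad N_2(\varepsilon)\le Cr^2,\qquad O_\kappa(\varepsilon)\le C\sqrt\kappa\,r^2.$$

*Proof.* We condition on the inputs and write $\mathbb E_\varepsilon$ for the conditional expectation. Assume that (10) and Lemma C.2 hold. For a cell $Q$, let $k_v(x)$ be the value at $v$ of $R_Q$ applied to $v\mapsto\sigma_{w(v)}(x)$. Then
$$R_Qq_\varepsilon(v)=\langle\varepsilon,k_v\rangle_n.$$
Let $w_Q$ be the center of $Q$.

*Upper bounds on the means.* The map $v\mapsto k_v(x)$ is $C$-Lipschitz on $Q$. If $|w_Q\cdot\bar x|>Ch$, then $v\mapsto\sigma_{w(v)}(x)$ is smooth on $Q$, and the Lipschitz constant improves to $Ch$. By (10),
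$$\|k_v-k_{v'}\|_n\le C\sqrt h\,|v-v'|.$$
So $R_Qq_\varepsilon$ has sub-Gaussian increments with parameter $C\sqrt{h/n}\,|v-v'|$, and it vanishes at the interpolation nodes.

By Dudley's inequality (Vershynin, 2018, Section 8.1), its supremum has sub-Gaussian norm at most $Cr^2$. Its oscillation on one subcell has sub-Gaussian norm at most $C\kappa r^2$. Taking the maximum over $\kappa^{-d}$ subcells, we get
$$\mathbb E_\varepsilon N_2(\varepsilon)\le Cr^2,\qquad\mathbb E_\varepsilon O_\kappa(\varepsilon)\le C\kappa\sqrt{\log(2/\kappa)}\,r^2\le C\sqrt\kappa\,r^2.$$

*Lower bound on the mean.* Suppose $|w_Q\cdot\bar x|\le c_1h$ for a small constant $c_1$, and write $\bar x=(t,t')\in\mathbb R\times\mathbb R^d$. Then $|t'|\ge c$, and $t+v\cdot t'$ vanishes at a point $v_0$ within $h/4$ of the center of $Q$. On $Q$ we thus have
$$\sigma_{w(v)}(\bar x)=\frac{\max(t'\cdot(v-v_0),0)}{|(1,v_0)|}+O(h^2).$$
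By scaling and compactness, the first term has root mean square distance at least $ch$ on $Q$ from the polynomials of degree $d+3$ in each variable. Hence $h^{-d}\int_Qk_v(x)^2\,dv\ge ch^2$.

For $Q\in\mathcal Q$, the event $|w_Q\cdot\bar x|\le c_1h$ has probability at least $ch$. Under (B), this holds because the restriction on $\Gamma$ makes the hyperplane of $w_Q$ pass within $1/2$ of the center of the ball. By Chernoff's bound, with high probability each of these events contains at least $cnh$ inputs. Then $\max_v\|k_v\|_n^2\ge ch^3$ for every $Q\in\mathcal Q$.

Assumption 1 and a comparison of second and fourth moments give $\mathbb E_\varepsilon|\langle\varepsilon,k_v\rangle_n|\ge c\|k_v\|_n/\sqrt n$. Therefore $\mathbb E_\varepsilon N_1(\varepsilon)\ge cr^2$.

*Concentration.* By Lemma C.3, the three seminorms are convex and $Cr/\sqrt n$-Lipschitz in the Euclidean norm. Lemma D.2 bounds their conditional variances by $Cr^2L/n=o(r^4)$. Chebyshev's inequality completes the proof. ∎

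## D Auxiliary results

**Lemma D.1.** *There are $\kappa_0,C>0$, depending only on $d$, such that the following holds for $\kappa\le\kappa_0$. Let $q$ and $\ell$ be continuous on a cell $Q$, with $\max_Q|\ell|\le2\min_Q|\ell|$. Suppose every subcell contains a point where $|q-\lambda|\le\eta$ or $|q-\ell-\lambda|\le\eta$. Then*
$$\|R_Qq\|_\infty\le C\big(\operatorname{osc}_\kappa(R_Qq)+\|R_Q\ell\|_\infty+\eta\big).$$

*Proof.* Let $e=\|R_Qq\|_\infty$, and let $\omega$ be the bracket on the right. Replacing $(q,\ell)$ with $(q-\ell,-\ell)$ exchanges the two alternatives and changes $e$ and $\omega$ by at most $2\omega$. So we may assume that the first alternative occurs in at least half of the subcells.

Let $P=I_Qq-\lambda$. By Markov's inequality for polynomials, $\operatorname{osc}_\kappa P\le C\kappa\|P\|_\infty$. Hence
$$|P|\le e+\eta+C\kappa\|P\|_\infty$$
on half of the volume of $Q$. By the Remez inequality (Brudnyi & Ganzburg, 1973), the supremum of a polynomial of fixed degree on a cube is at most a constant times its supremum on any subset of half the volume. For small $\kappa$ this gives $\|P\|_\infty\le C(e+\eta)$. Consequently,
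$$\operatorname{osc}_\kappa q+\eta\le\omega':=C(\omega+\kappa e).$$

If the first alternative occurs in every subcell, then $|q-\lambda|\le\omega'$ on $Q$. Otherwise, some subcell where only the second occurs touches one where the first occurs. At the point given by the second alternative we then have $|\ell|\le2\omega'$. So $|\ell|\le4\omega'$ on $Q$.

In both cases $|q-\lambda|\le5\omega'$ on $Q$. Therefore
$$e=\|R_Q(q-\lambda)\|_\infty\le C(\omega+\kappa e),$$
and for small $\kappa$ the last term can be absorbed on the left. ∎

**Lemma D.2.** *Let $N:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz. If $\varepsilon_1,\dots,\varepsilon_n$ are independent and uniformly sub-Gaussian, then $\operatorname{Var}N(\varepsilon)\le C\Lambda^2\log n$.*

*Proof.* Let $\varepsilon^{(i)}$ be $\varepsilon$ with its $i$th entry replaced by an independent copy $\varepsilon_i'$. Let $u$ be a subgradient of $N$ at $\varepsilon$, so that $|u|\le\Lambda$. Convexity gives
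$$\big(N(\varepsilon)-N(\varepsilon^{(i)})\big)_+\le|u_i|\,|\varepsilon_i-\varepsilon_i'|.$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) then yields
$$\operatorname{Var}N(\varepsilon)\le\mathbb E\sum_i\big(N(\varepsilon)-N(\varepsilon^{(i)})\big)_+^2\le\Lambda^2\,\mathbb E\max_i(\varepsilon_i-\varepsilon_i')^2\le C\Lambda^2\log n.\qquad∎$$
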